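\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\NPP}{\mathsf{NP}\subseteq\mathsf{P/poly}}

\begin{document}

\title{Necessary and Sufficient Oracles for\\ Private Query Release and Synthetic Data}
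\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oracle-efficient algorithms for private data release hand their computational work to a non-private subroutine. We prove a converse: an efficient private mechanism can be turned back into such a subroutine. Our results hold for every class of statistical queries, provided that a query may apply different predicates from the class to different subpopulations, and that efficiency is measured by circuit size. Query release is then equivalent to agnostic learning of the dual class, interactive release to online learning, and synthetic data to linear optimization. The first two equivalences obey a square-root law. If efficient learning takes $m$ examples, then efficient private release of $k$ queries takes $\sqrt{\min\{k,m\}}$ records, at constant accuracy and up to logarithmic factors. In particular, an efficient mechanism that answers a large constant times $n^2$ queries from $n$ records can be upgraded to answer any number $k$ of queries from $n\cdot\mathrm{polylog}(kn)$ records. The reductions use no cryptographic assumption. They also show that sample-efficient synthetic data for ordinary $3$-way marginals has polynomial-size circuits if and only if $\NPP$.
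\end{abstract}

\section{Introduction}

Statistical agencies, hospitals and companies hold records about individuals and would like to publish many statistics about them. Differential privacy \citep{DMNS06} limits what such a publication reveals about any one person. We study its basic algorithmic problem. A dataset $D$ consists of $n$ records from $\cX=\{0,1\}^d$. A statistical query is a function $q:\cX\to[0,1]$, and its answer $q(D)$ is its average over the records. Given a workload of $k$ queries from a class $\cQ$, we want to answer all of them privately to within $\alpha$. Ideally the answers come in the form of a synthetic dataset.

Two general solutions are known. Adding Gaussian noise takes polynomial time and needs about $\sqrt k$ records. Private multiplicative weights and MWEM \citep{HR10,HLM12} need only about $\sqrt d\log k$ records, but take time $2^d$. If one-way functions exist, no algorithm has both advantages for all classes \citep{Ull16}, and synthetic data is hard even for $2$-way marginals \citep{UV11}. These lower bounds embed a cryptographic scheme in the queries. They do not say which classes are tractable, or how many records an efficient mechanism needs for a given class.

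Oracle-efficient algorithms \citep{GGHRW14,NRW19,VTBSW20} approach the problem from the other side. They show that a non-private optimizer for $\cQ$ is \emph{sufficient} for efficient private release. Whether it is necessary is much less clear. Without privacy there is nothing to optimize, since one can publish $D$. A private mechanism also has $D$ in hand, so it might use the records to avoid the search that the optimizer performs. We show that it cannot.

\paragraph{Overview of our results.}
We work with \emph{stratified} workloads. Each record carries one extra attribute $i\in[N]$, such as a county, and a query may use a different predicate $q_i\in\cQ$ for each value of $i$. An example is the fraction of people whose income is below their own county's poverty line. For MWEM this only changes $d$ to $d+\log N$. Circuits, CNF formulas, decision trees and keyword queries are all closed under stratification. Some closure assumption is needed for a general converse (Section~\ref{sec:apps}).

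The relevant non-private problems concern the \emph{dual} class, in which queries are examples and each record $x$ is the concept $q\mapsto q(x)$. Our main result, Theorem~\ref{thm:main}, is the following.
\begin{quote}
If a private mechanism of circuit size $S$ answers $2\lceil 16n^2/\alpha^2\rceil$ stratified queries from $n$ records with error $\alpha$, then the dual class has an agnostic learner of size $S^{O(1)}$ with excess error $15\alpha$ that uses $\lceil16n^2/\alpha^2\rceil$ examples.
\end{quote}
In the other direction, a learner that uses $m$ examples can serve as the oracle in the DualQuery algorithm, which then needs about $\sqrt m$ records. Together, at constant accuracy, the two directions determine the sample complexity of efficient private release:
\[
n=\widetilde\Theta\Bigl(\sqrt{\min\{k,m\}}\Bigr).
\]
This holds for every class and every computational budget, up to a polynomial change in the budget and a constant factor in the error (Corollary~\ref{cor:law}). The same law relates interactive mechanisms to online learners. One consequence is a dichotomy: either polynomial-size mechanisms cannot improve the exponent in the Gaussian mechanism's $\sqrt k$, or they can reduce it to $\mathrm{polylog}(k)$.

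For synthetic data, the necessary oracle is the linear optimization oracle of \citet{VTBSW20}, with no perturbation term. Theorem~\ref{thm:synth} extracts an approximate version of this oracle from any private generator. For classes closed under negation the reduction preserves the error up to an arbitrarily small additive term. It follows that if efficient generators exist with any polynomial number of records, then they exist with $\widetilde O(\sqrt d)$ records at constant accuracy. Table~\ref{tab} summarizes the three equivalences.

\begin{table}[h]
\caption{The three equivalences, at constant accuracy and privacy}\label{tab}
\begin{center}
\begin{tabular}{llll}
\toprule
Private task & Non-private oracle & Oracle $\Rightarrow$ mechanism & Mechanism $\Rightarrow$ oracle\\
\midrule
Offline release & agnostic learner & $n=\widetilde O(\sqrt m)$ & $m=O(n^2)$\\
Interactive release & online learner & $n=\widetilde O(\sqrt m)$ & $m=O(n^2)$\\
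Synthetic data & linear optimizer & $n=\widetilde O(\sqrt d)$ & any polynomial $n$\\
\bottomrule
\end{tabular}
\end{center}
The third column adapts known algorithms. The fourth column is our contribution.
\end{table}

The converse reductions are non-uniform. The circuits they produce contain solved instances as advice. The advice depends on the class and the parameters, but not on the instance or distribution to be solved.

\subsection{Additional related work}

Reductions \emph{from} private release \emph{to} learning are well established. \citet{HRS12} reduce release to learning thresholds, and \citet{HR10} and \citet{GRU12} build interactive mechanisms from online learners. \citet{DRV10} and \citet{GGHRW14} boost over privately sampled queries, and \citet{DNT15} use convex relaxations. \citet{GGK26} obtain optimal error efficiently for workloads of bounded treewidth. Section~\ref{sec:game} follows this line of work. The closest two-way result that we know is due to \citet{GHRU11}. They show that release and agnostic learning of $\cQ$ itself need polynomially related numbers of statistical queries. That result restricts how the mechanism reads its data, and does not measure computation.

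On the hardness side, \citet{DNRRV09} connected query release to traitor tracing and synthetic data to signatures; see also \citet{KMUW18}. \citet{Ull16} encrypts a fingerprinting code under a separate key for each person, and shows that $n^{2+o(1)}$ circuit queries are hard to answer. Our tracing experiment has the same shape, with the residual errors of a learner in place of encryption. We analyze it with the fingerprinting method \citep{BUV18,DSSUV15,BSU17}. Since one-way functions make circuits hard to learn, Theorem~\ref{thm:main} implies the non-uniform version of Ullman's theorem for general circuits. Among the open questions listed by \citet[Section~3.10]{Pon25} are the relation between synthetic data and constraint satisfaction, and the reliance of known lower bounds on cryptography instead of hardness of approximation. Theorem~\ref{thm:synth} and Corollary~\ref{cor:np} address both.

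Our proofs use several other known ideas. \citet{Vad17} and \citet{KL18} turn refutation algorithms into learners by the hybrid argument of \citet{Yao82} followed by boosting, at a polynomial cost in examples. We use the same two steps. We avoid that cost because our distinguisher also works on dependent sequences, so that every round of boosting can use the same examples. Boosting by relabeling is due to \citet{KK09} and \citet{Fel10}, and our passage from residuals to regret follows \citet{GHKRW23}. The covering argument in Section~\ref{sec:synth} goes back to \citet{Ko83} and \citet{KPT91}; see also \citet{FS11}.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Differential privacy]
A randomized algorithm $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(D)\in E]\le e^\eps\Pr[\cM(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ of size $n$ that differ in one record.
\end{definition}

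Throughout, $\alpha,\xi,\eps\in(0,1]$ and $\delta\le1/3$, and $C$ denotes a sufficiently large absolute constant. We use three standard tools.

\begin{lemma}[Composition; \citealp{BS16}]\label{lem:comp}
An adaptive composition of $K$ algorithms, each $(\eps_0,0)$-DP, is $(\eps,\delta)$-DP if $\eps_0\le\eps/(3\sqrt{K\ln(1/\delta)})$.
\end{lemma}

\begin{lemma}[{Sparse vector; \citealp[Section~3.6]{DR14}}]\label{lem:sv}
There is an efficient $(\eps,\delta)$-DP algorithm that receives up to $K$ adaptively chosen functions of $D$ of sensitivity $1/n$, declares each one ``above'' or ``below'', and stops at the $c$-th ``above'', where $c\le K$. With probability at least $1-\beta$, all values declared above are at least $-\lambda$ and all values declared below are at most $\lambda$, where $\lambda=C\sqrt{c\ln(1/\delta)}\ln(2K/\beta)/(\eps n)$.
\end{lemma}

\begin{lemma}[{Multiplicative weights; \citealp[Theorem~2.2]{CL06}}]\label{lem:mw}
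Let $G_1,\dots,G_R\in[-1,1]^K$, and let $w_r$ be the distribution with $w_r(j)\propto\exp(\eta\sum_{s<r}G_s(j))$. Then
$\max_j\sum_rG_r(j)-\sum_r\langle w_r,G_r\rangle\le(\ln K)/\eta+\eta R/2$.
\end{lemma}

Fix a class $\cQ$ of queries $q:\cX\to[0,1]$ that contains the zero query. Queries are described by $\ell\ge d$ bits, and $q(x)$ is computed from $(q,x)$ by a circuit of size $\poly(\ell)$. The \emph{size} of an algorithm is the size of a Boolean circuit for it, counting input, output and coin wires. Our mechanisms sample from real-valued distributions. As usual, doing this to exponentially small total variation error changes $\alpha$ and $\delta$ negligibly.

\begin{definition}[Stratified queries]
The class $\cQ^{[N]}$ on the universe $[N]\times\cX$ consists of the tuples $\bq=(q^1,\dots,q^N)\in\cQ^N$, acting by $\bq(i,x)=q^i(x)$. Thus $\cQ^{[1]}$ is $\cQ$.
\end{definition}

\begin{definition}[Mechanisms]
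An \emph{offline mechanism} receives a dataset $D$ and public queries $\bq_1,\dots,\bq_k$, and outputs $a_1,\dots,a_k\in[0,1]$. It is \emph{$\alpha$-accurate} if $\E\max_j|a_j-\bq_j(D)|\le\alpha$ on every input. An \emph{interactive mechanism} outputs $a_j$ before seeing $\bq_{j+1}$, and must be private and accurate against every adaptive analyst. A \emph{generator} is an offline mechanism that outputs a nonempty list $\widehat D$ of records, with $a_j=\bq_j(\widehat D)$.
\end{definition}

When no parameters are given, \emph{private} means $(1,\alpha/(12n))$-DP. This weak requirement strengthens the converses. Our algorithms reach any smaller $\delta$ at the cost of a factor $\sqrt{\ln(1/\delta)}$.

We next define the three oracles. For a distribution $P$ on $\cQ\times\{\pm1\}$ and a hypothesis $h:\cQ\to[0,1]$, let $\cor_P(h)=\E_{(q,y)\sim P}[y\,h(q)]$. We identify a record $x$ with the hypothesis $q\mapsto q(x)$. For Boolean $h$, the classification error is $\Pr[y=1]-\cor_P(h)$, so the following is ordinary improper agnostic learning of the dual class.

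\begin{definition}[Learner]
An \emph{$(m,\alpha)$-learner} maps $m$ independent examples from any $P$ to a hypothesis $h$ with $\E\,\cor_P(h)\ge\max_x\cor_P(x)-\alpha$. As a circuit, it takes the examples, its coins and a query $q$, and returns $h(q)$.
\end{definition}

\begin{definition}[Forecasters and online learners]
A \emph{task} of length $T$ is a triple $(x,\vec q,y)\in\cX\times\cQ^T\times\{\pm1\}^T$. A \emph{forecaster} is a deterministic circuit that maps $(\vec q,y)$ to numbers $h_1,\dots,h_T$, where $h_t$ depends only on $\vec q$ and $y_{<t}$. It is \emph{causal} if $h_t$ depends only on $q_{\le t}$ and $y_{<t}$. Its regret on the task is
\[
\Reg(h)=\frac1T\sum_{t=1}^Ty_t\bigl(q_t(x)-h_t\bigr).
\]
A \emph{$(T,\alpha)$-online learner} is a causal $[0,1]$-valued forecaster with regret at most $\alpha$ on every task of length $T$.
\end{definition}

\begin{definition}[Solver]
For an instance $I=((q_j,y_j))_{j\le m}\in(\cQ\times\{\pm1\})^m$, let $\val_I(x)=\frac1m\sum_jy_jq_j(x)$ and $\opt_I=\max_x\val_I(x)$. An \emph{$(m,\alpha)$-solver} maps every $I$ to a record $x$ with $\val_I(x)\ge\opt_I-\alpha$.
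\end{definition}

\section{The Query Release Game with a Learning Oracle}\label{sec:game}

We begin with the easier direction. In the query release game, one player picks a query and a sign, and the other picks a record. DualQuery \citep{GGHRW14} runs multiplicative weights for the first player, samples from its distribution, and lets an optimizer respond to the sample. If we only want numerical answers, the response need not be a record. Any hypothesis that does as well as the best record will serve. This gives Algorithm~\ref{alg:dq}.

\begin{algorithm}[h]
\caption{DualQuery with a learning oracle}\label{alg:dq}
\begin{algorithmic}
\REQUIRE A dataset $D$, queries $\bq_j=(q_j^1,\dots,q_j^N)$ for $j\in[k]$, an $(m,\alpha)$-learner, and a slack $\xi$.
\STATE Set $\eta=\xi/2$, $R=\lceil8\ln(2k)/\xi^2\rceil$ and $m'=\lceil8\ln(2N)/\xi^2\rceil$.
\FOR{$r=1$ \TO $R$}
\STATE Draw $m+m'$ pairs $(j,y)\in[k]\times\{\pm1\}$ from $w_r(j,y)\propto\exp\bigl(\eta\sum_{s<r}y(\bq_j(D)-u_s(j))\bigr)$.
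\STATE For each $i\in[N]$, run the learner on the first $m$ examples $(q_j^i,y)$ to get $h^i$.
\STATE Choose $i$ to maximize the average of $y\,h^i(q_j^i)$ over the last $m'$ pairs. Set $u_r(j)=h^i(q_j^i)$ for all $j$.
\ENDFOR
\RETURN $a_j=\frac1R\sum_ru_r(j)$ for $j\in[k]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Oracles suffice]\label{thm:upper}
Let $\bar m=m+\ln(2N)/\xi^2$. There are $(\eps,\delta)$-DP algorithms for $k$ queries from $\cQ^{[N]}$ that run in time $\poly(n,k,N,\ell,\bar m)$ given their oracle, and have the following guarantees.
\begin{enumerate}
\item[(a)] An $(m,\alpha)$-learner gives an $(\alpha+\xi)$-accurate offline mechanism whenever
\[
n\ge C\sqrt{\bar m\ln(1/\delta)}\,\ln^{3/2}(2k)/(\xi^2\eps).
\]
\item[(b)] An $(m,\alpha)$-online learner gives an $(\alpha+\xi)$-accurate interactive mechanism whenever
\[
n\ge C\sqrt{\bar m\ln(1/\delta)}\,\ln(2k\bar m/\xi)/(\xi\eps).
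\]
\item[(c)] An $(m,\alpha)$-solver with $m=\lceil2d/\xi^2\rceil$ gives an $(\alpha+2\xi)$-accurate generator under the condition in (a).
\end{enumerate}
Privacy holds even if the oracle fails to meet its guarantee.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\section{From Query Release to Learning}\label{sec:learn}

We now show that a mechanism which answers more than about $n^2$ queries yields a learner.

\begin{theorem}[Learners are necessary]\label{thm:main}
Let $T=\lceil16n^2/\alpha^2\rceil$ and $\delta\le\alpha/(2n)$. Let $\cM$ be a $(1,\delta)$-DP, $\alpha$-accurate mechanism of size $S$ for $2T$ queries from $\cQ^{[n]}$ on $n$ records.
\begin{enumerate}
\item[(a)] If $\cM$ is offline, then $\cQ$ has a $(T,15\alpha)$-learner of size $S^{O(1)}$.
\item[(b)] If $\cM$ is interactive, then $\cQ$ has a $(T,15\alpha)$-online learner of size $S^{O(1)}$.
\end{enumerate}
The exponent is an absolute constant.
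\end{theorem}

Here is the idea. Suppose that some labels $z_t$ correlate with $q_t(x)$, but that no small circuit can predict them. Then $(q_t,b_tz_t)$ acts as an encryption of a sign $b_t$ under the key $x$. With the key, one can compute $b_tz_tq_t(x)$, which correlates with $b_t$. Without it, $b_t$ is hidden. Algorithm~\ref{alg:trace} gives each of $n$ people such a key and uses it to encrypt a row of a fingerprinting code. Accuracy forces the answers to correlate with some person's row. Privacy forces a detectable trace of this correlation to remain when that person's key is removed. So the labels must have been slightly predictable.

\begin{algorithm}[h]
\caption{The tracing experiment}\label{alg:trace}
\begin{algorithmic}
\REQUIRE The mechanism $\cM$ and a distribution $\mu$ on tasks of length $T$.
\STATE Draw independent tasks $(x^i,\vec q^{\,i},z^i)\sim\mu$ for $i\in[n]$. Let $D=((i,x^i))_{i\in[n]}$.
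\FOR{$t=1$ \TO $T$}
\STATE Draw $p_t$ uniformly from $[-1,1]$, and then independent signs $b_t^1,\dots,b_t^n$ with mean $p_t$.
\STATE Let $\bq_t^+$ equal $q_t^i$ on each stratum $i$ with $b_t^iz_t^i=+1$, and zero on the other strata.
\STATE Let $\bq_t^-$ equal $q_t^i$ on each stratum $i$ with $b_t^iz_t^i=-1$, and zero on the other strata.
\ENDFOR
\STATE Run $\cM$ on $D$ and $\bq_1^+,\bq_1^-,\dots,\bq_T^+,\bq_T^-$. Let $a_t$ be the answer to $\bq_t^+$ minus the answer to $\bq_t^-$.
\RETURN the scores $Z^i=\sum_ta_t(b_t^i-p_t)$ for $i\in[n]$.
\end{algorithmic}
\end{algorithm}

The analysis has two steps, both under the hypotheses of Theorem~\ref{thm:main}. The first makes the argument above precise. It allows arbitrary dependence among the $T$ examples in a task, and $\mu$ need not be efficiently samplable.

\begin{lemma}[Weak forecasts]\label{lem:weak}
Let $\mu$ be a distribution on tasks $(x,\vec q,z)$ with $\E_\mu\sum_tz_tq_t(x)\ge6\alpha T$. There is a $[-1,1]$-valued forecaster $f$ of size $S^{O(1)}$ with
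\[
\E_\mu\sum_tz_tf_t(\vec q,z_{<t})\ge\frac1{4T}.
\]
Its values are multiples of $2^{-B}$ for a fixed $B=O(\log T)$. It is causal if $\cM$ is interactive.
\end{lemma}

This advantage is tiny, so many rounds of boosting are needed. Drawing new examples in each round would lose the square-root law. We instead apply Lemma~\ref{lem:weak} to the residuals of the current forecaster on the same $T$ examples. Residuals before time $t$ can be computed from labels before time $t$, so the result is again a forecaster. The rounds add to the size of the circuit and leave the number of examples unchanged.

\begin{lemma}[Boosting on a single sequence]\label{lem:boost}
For every distribution $\pi$ on tasks of length $T$, there is a $\{0,1\}$-valued forecaster $h$ of size $S^{O(1)}$ with $\E_\pi\Reg(h)\le14\alpha$. It is causal if $\cM$ is interactive.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:learn}.

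\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the finite zero-sum game in which one player picks a task and the other picks a $\{0,1\}$-valued forecaster within the size bound of Lemma~\ref{lem:boost}. In case (b), the forecaster must be causal. The payoff is the regret, which lies in $[-1,1]$. By Lemma~\ref{lem:boost} and the minimax theorem, some distribution on forecasters has expected regret at most $14\alpha$ on every task.

Average $R$ independent draws from this distribution. Regret is affine in the forecasts, so by Hoeffding's inequality the average has regret above $15\alpha$ on a given task with probability at most $e^{-R\alpha^2/2}$. There are at most $2^{d+T(\ell+1)}$ tasks. Hence, for some $R=O(T\ell/\alpha^2)$, one such average $h$ has regret at most $15\alpha$ on all tasks. Since $S\ge T\ell$ and $T\ge1/\alpha^2$, its size is $S^{O(1)}$. This proves (b).

For (a), given examples $(q_t,y_t)_{t\le T}$ from $P$, output
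\[
\widehat h(q)=\frac1T\sum_{t=1}^Th_t\bigl((q_1,\dots,q_{t-1},q,q_{t+1},\dots,q_T),\,y_{<t}\bigr).
\]
The $t$-th summand does not use $(q_t,y_t)$, so that pair can play the role of a fresh test example. Therefore, for every $x$,
\[
\E\,\cor_P(\widehat h)=\frac1T\,\E\sum_ty_th_t\ge\frac1T\,\E\sum_ty_tq_t(x)-15\alpha=\cor_P(x)-15\alpha.\qedhere
\]
\end{proof}

\begin{corollary}[Square-root law]\label{cor:law}
Let $m(\alpha,S)$ be the least $m\ge1$ for which $\cQ$ has an $(m,\alpha)$-learner of size at most $S$, or $\infty$ if there is none. Consider private offline mechanisms for $k$ queries from $\cQ^{[n]}$ on $n$ records. Every $\alpha$-accurate one of size $S$ has
\[
n\ge\frac\alpha6\sqrt{\min\{k,\ m(15\alpha,S^C)\}}.
\]
Conversely, there is a $2\alpha$-accurate one of size $\poly(S,k,\ell,1/\alpha)$ with
\[
n\le\alpha^{-3}\sqrt{\min\{k,\ m(\alpha,S)\}}\cdot\mathrm{polylog}(2k/\alpha).
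\]
The same bounds relate interactive mechanisms to online learners.
\end{corollary}

\begin{proof}
We have $T\le17n^2/\alpha^2$. If $k<2T$, then $n\ge\alpha\sqrt k/6$. Otherwise, pad the workload with zero queries and apply Theorem~\ref{thm:main} to get $m(15\alpha,S^C)\le T$. For the upper bound, use the Gaussian mechanism if $k\le m(\alpha,S)$, and Theorem~\ref{thm:upper} with $\xi=\alpha$ otherwise.
\end{proof}

\section{From Synthetic Data to Optimization}\label{sec:synth}

A generator must produce actual records. This lets us extract a solver from it, even when it has far more records than queries.

\begin{theorem}[Solvers are necessary]\label{thm:synth}
Let $\delta\le\xi/(12n)$. Let $\cM$ be a $(1,\delta)$-DP, $\alpha$-accurate generator of size $S$ for $2m$ queries from $\cQ^{[n]}$ on $n$ records. Then $\cQ$ has an $(m,2\alpha+\xi)$-solver of size $S\cdot\poly(n,m,\ell,1/\xi)$. If $\cQ$ is closed under an efficiently computable negation $q\mapsto1-q$, the solver's error improves to $\alpha+\xi$.
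\end{theorem}

We place $n$ instances in $n$ strata and give the generator their optimal solutions as its dataset. An accurate synthetic dataset must contain a good solution to at least one of them. By privacy, the generator sometimes finds such a solution without being given one. The next lemma turns this into a worst-case algorithm.

\begin{lemma}[Solving one of many instances privately]\label{lem:cover}
Let $\cI\subseteq\{0,1\}^L$ be a set of instances. Suppose that each $I\in\cI$ has a reference solution $x_I\in\cX$ and a set $G_I\subseteq\cX$ of good solutions. Let $\cA(I_1,\dots,I_n;x_1,\dots,x_n)$ be a randomized circuit that outputs a list of records. Let $0<\theta\le1$ and $\delta\le\theta/(2n)$, and assume that for all $I_1,\dots,I_n\in\cI$:
\begin{enumerate}
\item[(i)] $\cA$ is $(1,\delta)$-DP as a function of $(x_1,\dots,x_n)$;
\item[(ii)] if $x_i=x_{I_i}$ for all $i$, then the list meets $\bigcup_iG_{I_i}$ with probability at least $\theta$.
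\end{enumerate}
Then there are at most $\lceil6nL/\theta\rceil$ copies of $\cA$, each with its coins and all inputs except one instance fixed, such that on every $I\in\cI$ some copy outputs a list that meets $G_I$.
\end{lemma}

\begin{proof}
Let $U$ be the set of instances not handled by the copies chosen so far. Draw $I_1,\dots,I_n$ independently and uniformly from $U$, and run $\cA$ with their reference solutions. By (ii), for some fixed $i$ the list meets $G_{I_i}$ with probability at least $\theta/n$. Replace $x_i$ by $0^d$. Applying (i) for each choice of the instances shows that the probability is still at least $(\theta/n-\delta)/e\ge\theta/(6n)$.

The coins and all other inputs are now independent of $I_i$. We can therefore fix them so that the resulting copy handles at least a $\theta/(6n)$ fraction of $U$. After $\lceil6nL/\theta\rceil$ such steps, $|U|\le2^Le^{-L}<1$.
\end{proof}

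\begin{proof}[Proof of Theorem~\ref{thm:synth}]
Cover $[-1,1]$ by $O(1/\xi)$ intervals of the form $[v,v+\xi/2]$. Fix one, and let $\cI$ be the set of instances with $\opt_I$ in it. Let $x_I$ be an optimal record, and let $G_I=\{x:\val_I(x)\ge\opt_I-2\alpha-\xi\}$.

Given instances $I_i=((q_j^i,y_j^i))_{j\le m}$, let $\bq_j^\pm$ equal $q_j^i$ on the strata with $y_j^i=\pm1$, and zero elsewhere. Then
\[
V(i,x):=\frac1m\sum_j\bigl(\bq_j^+(i,x)-\bq_j^-(i,x)\bigr)=\val_{I_i}(x).
\]
The circuit $\cA$ runs $\cM$ on these queries and $D=((i,x_i))_i$, and drops the stratum from each output record. It satisfies (i).

Suppose that all the $x_i$ are optimal. Then $V(D)\ge v$, so $\E\,V(\widehat D)\ge v-2\alpha$. For a uniformly random record $(i,x)$ of $\widehat D$, the gap $\opt_{I_i}-\val_{I_i}(x)$ is therefore nonnegative with mean at most $2\alpha+\xi/2$. By Markov's inequality, it is at most $2\alpha+\xi$ with probability at least $(\xi/2)/(2\alpha+\xi)\ge\xi/6$. This is (ii) with $\theta=\xi/6$.

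Apply Lemma~\ref{lem:cover} with $L=m(\ell+1)$ to each interval. The solver runs all $O(nm\ell/\xi^2)$ copies, evaluates $\val_I$ on the at most $S$ records in each list, and returns the best record.

If $\cQ$ is closed under negation, first replace each pair $(q,-1)$ by $(1-q,+1)$. This shifts $\val_I$ by a constant. Every $\bq_j^-$ is then zero and has no error, so the argument holds with $\alpha$ in place of $2\alpha$.
\end{proof}

\begin{remark}
For classes closed under negation, Theorems~\ref{thm:upper}(c) and~\ref{thm:synth} lose only $O(\xi)$ in accuracy. Thus the best constant error of polynomial-size generators for $\cQ^{[n]}$ is the best constant additive error of polynomial-size solvers, both understood as infima. Approximation algorithms and non-uniform hardness of approximation transfer with their constants.
\end{remark}

\section{Applications to Standard Query Classes}\label{sec:apps}

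We now let the dimension grow. Say that a family of classes has \emph{efficient mechanisms from $n_0$ records} if, for all parameters and all $n\ge n_0$, it has a private $\alpha$-accurate mechanism of size $\poly(n,k,N,\ell,1/\alpha)$. The proofs for this section are in Appendix~\ref{app:apps}.

\begin{corollary}[Dichotomy]\label{cor:gap}
Let $(\cQ_d)$ be a family with $\ell=\poly(d)$, and let $0<\gamma<1/2$. For stratified workloads, the following are equivalent:
\begin{enumerate}
\item[(i)] there are efficient offline mechanisms from $k^{1/2-\gamma}\poly(d,\log N,1/\alpha)$ records;
\item[(ii)] there are efficient offline mechanisms from $\poly(d,\log k,\log N,1/\alpha)$ records;
\item[(iii)] there are learners of size $\poly(d,1/\alpha)$.
\end{enumerate}
The same holds for interactive mechanisms and online learners. The following are also equivalent:
\begin{enumerate}
\item[(i$'$)] there are efficient generators from $\poly(d,k,\log N,1/\alpha)$ records;
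\item[(ii$'$)] there are efficient generators from $\alpha^{-3}\sqrt d\cdot\mathrm{polylog}(2dkN/\alpha)$ records;
\item[(iii$'$)] there are $(m,\alpha)$-solvers of size $\poly(d,m,1/\alpha)$.
\end{enumerate}
\end{corollary}

When $\cQ_d$ is the class of circuits of size $d$, the dual class contains all circuits of size $d^{\Omega(1)}$, by way of a universal circuit. So the exact assumption behind the $n^2$ barrier for stratified circuit queries is that small circuits cannot agnostically learn circuits.

The remaining results concern ordinary workloads, with no strata.

\paragraph{Keyword queries.}
Let a record be a set of at most $s$ items from a vocabulary of size $V$, such as the words in a message. A keyword query is a set $A$ of items, and asks whether the record meets $A$. These are the negations of all-zero marginals, of any order, on sparse binary data.

\begin{corollary}\label{cor:keyword}
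Let $0<\gamma<1/2$. Keyword queries have efficient offline mechanisms from $k^{1/2-\gamma}\poly(s,\log V,1/\alpha)$ records if and only if monotone disjunctions of at most $s$ out of $V$ variables are agnostically learnable by polynomial-size circuits from $\poly(s,\log V,1/\alpha)$ examples.
\end{corollary}

\paragraph{Marginals.}
A $w$-way marginal query is a conjunction of $w$ literals. \citet{UV11} rule out efficient generators for marginals with any polynomial number of records, assuming one-way functions. For generators that approach the sample size $\widetilde O(\sqrt d)$ of MWEM, we obtain an exact characterization.

\begin{corollary}\label{cor:np}
There is $\alpha_0>0$ such that the following holds for all constants $0<\alpha\le\alpha_0$ and $0<\gamma<1/2$. The workload of all $3$-way marginals on $\{0,1\}^d$ has, for all large $d$, a private $\alpha$-accurate generator of size $\poly(d)$ on some number $n\le d^{1-\gamma}$ of records if and only if $\NPP$.
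\end{corollary}

So a sample-efficient generator for the $3$-way marginals used in the experiments of \citet{VTBSW20} is, in the worst case and up to advice, as powerful as the integer program solver that they call. For marginals of unbounded order there is a consequence for every output format.

\begin{corollary}\label{cor:conj}
Suppose that workloads of $k$ conjunctions on $\{0,1\}^d$ have efficient offline mechanisms from $d^ak^b\poly(1/\alpha)$ records, where $a,b\ge0$ and $a+2b<1$. Then conjunctions are agnostically learnable by circuits of size $\poly(d,1/\alpha)$.
\end{corollary}

The sample size of MWEM satisfies this condition. Agnostic learning of conjunctions would in turn give PAC learning of DNF formulas \citep{KSS94}.

\paragraph{The need for closure.}
The equivalences can fail for a class without strata. Let $\psi$ be a one-way permutation with a string $\kappa(x)$ of hard-core bits, and let $F$ be a pseudorandom function. Consider the queries $q_{u,v}(x)=\mathbf 1[\psi(x)=u]\cdot F_{\kappa(x)}(v)$. Each is supported on at most one record. An efficient private histogram \citep{KKMN09} therefore gives accurate answers and synthetic data, from a number of records independent of $k$. Yet learning the dual class would break $F$, and a solver would invert $\psi$.

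\section{Conclusion and Future Work}

For stratified workloads, the circuit complexity of private data release is that of a non-private learning or optimization problem. Any efficient mechanism can be replaced by an oracle-efficient one, with an efficient oracle and, at constant accuracy, nearly the same number of records.

Three questions remain. First, our converses use advice, and it would be useful to know for which classes they can be made uniform. Second, the two sides of Corollary~\ref{cor:law} differ by a polynomial in $1/\alpha$. Third, for ordinary dense marginals we simulate strata by adding attributes, which limits Corollaries~\ref{cor:np} and~\ref{cor:conj} to sample sizes sublinear in the dimension. We do not know an exact characterization for larger polynomial sample sizes.

\appendix

\section{Missing Proofs in Section~\ref{sec:game}}\label{app:upper}

We use one consequence of Hoeffding's lemma. Among $K$ fixed hypotheses, choose one with the largest empirical correlation on $m$ independent examples. Its expected true correlation is within $\sqrt{2\ln K/m}$ of the best.

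\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Algorithm~\ref{alg:dq} reads $D$ only when it samples from $w_r$. Fix the earlier responses $u_s$. Changing one record changes each exponent by at most $\eta R/n$, so each draw is $(2\eta R/n,0)$-DP. There are $R(m+m')$ draws. Lemma~\ref{lem:comp} gives privacy once $n\ge6\eta R^{3/2}\sqrt{(m+m')\ln(1/\delta)}/\eps$, which follows from the stated bound.

For accuracy, let $G_r(j,y)=y(\bq_j(D)-u_r(j))$, and condition on the rounds before $r$. Since $\bq_j(D)$ is an average over records, some record $(i,x)$ has
\[
\E_{w_r}[y\,q_j^i(x)]\ge\E_{w_r}[y\,\bq_j(D)].
\]
In expectation, $h^i$ loses at most $\alpha$ against $x$. Selecting among the $N$ hypotheses loses at most a further $\sqrt{2\ln N/m'}\le\xi/2$. So $\E\langle w_r,G_r\rangle\le\alpha+\xi/2$. By Lemma~\ref{lem:mw},
\[
\max_j|a_j-\bq_j(D)|=\max_{j,y}\frac1R\sum_rG_r(j,y)\le\frac1R\sum_r\langle w_r,G_r\rangle+\frac\xi2.
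\]
Taking expectations gives error at most $\alpha+\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $H=O(\bar m)$ be the least multiple of $m$ that is at least $32\ln(2N)/\xi^2$. Run one copy of the online learner for each stratum, restarting it every $m$ steps. Average their forecasts $h_t^i$ using the weights of Lemma~\ref{lem:mw}, with gains $y_th_t^i$ and $\eta=\xi/4$. On any sequence of $H$ labeled stratified queries, the combined forecasts $h_t$ have regret at most $\alpha+\xi/4$ against each record $(i,x)$. Averaging over the records of $D$ gives
\begin{equation}\label{eq:regD}
\sum_{t=1}^Hy_t(\bq_t(D)-h_t)\le(\alpha+\xi/4)H.
\end{equation}

The mechanism keeps a history of labeled queries, initially empty. It uses Lemma~\ref{lem:sv} with $c=H$, $K=2(k+H)$ and $\beta=\xi/4$. The bound on $n$ ensures $\lambda\le\xi/8$. On a query $\bq$, it computes the forecast $a$ for $\bq$ given the history. It then tests $y(\bq(D)-a)-\alpha-\xi/2$ for $y=+1$ and $y=-1$ in turn. As soon as one is declared above, it appends $(\bq,y)$ to the history and starts again on the same query. If both are declared below, it answers $a$. If sparse vector stops, all remaining answers are $0$. The transcript is a post-processing of sparse vector, so it is private.

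Suppose that the guarantee of Lemma~\ref{lem:sv} holds. Every pair appended to the history then has $y(\bq(D)-a)\ge\alpha+3\xi/8$. By \eqref{eq:regD} there cannot be $H$ such pairs, so sparse vector never stops. Every answer has error at most $\alpha+5\xi/8$. The expected maximum error is thus at most $\alpha+5\xi/8+\beta\le\alpha+\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
For a sample $I$ of $m$ examples from $P$, we have $\E\max_x(\val_I(x)-\cor_P(x))\le\sqrt{2d\ln2/m}\le\xi$ and $\E\,\opt_I\ge\max_x\cor_P(x)$. So the solver is an $(m,\alpha+\xi)$-learner whose hypotheses are records. Use it in Algorithm~\ref{alg:dq}. Each $u_r$ is then the vector of answers on a single record $(i,x)$, and these $R$ records form the synthetic dataset.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:learn}}\label{app:learn}

We first recall the identity behind the fingerprinting method.

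\begin{lemma}[\citealp{DSSUV15,BSU17}]\label{lem:fp}
Let $p$ be uniform on $[-1,1]$, and given $p$ let $b^1,\dots,b^n$ be independent signs with mean $p$. For every $a:\{\pm1\}^n\to\mathbb R$,
\[
\E\Bigl[a(b)\sum_i(b^i-p)\Bigr]=2\,\E[p\,a(b)].
\]
\end{lemma}

\begin{proof}
Let $\phi(p)=\sum_ba(b)\prod_i\frac{1+b^ip}2$. Differentiating gives $(1-p^2)\phi'(p)=\E[a(b)\sum_i(b^i-p)\mid p]$. Integration by parts gives $\int_{-1}^1(1-p^2)\phi'(p)\,dp=\int_{-1}^12p\,\phi(p)\,dp$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Run Algorithm~\ref{alg:trace}. Note that $|a_t|\le1$ and $|Z^i|\le2T$.

\emph{Step 1: some score is large.} Let
\[
v_t=\bq_t^+(D)-\bq_t^-(D)=\frac1n\sum_ib_t^iz_t^iq_t^i(x^i).
\]
The tasks are independent of $(p,b)$, and $\E[p_tb_t^i]=\E[p_t^2]=1/3$. Hence $\E[p_tv_t]=\frac13\E_\mu[z_tq_t(x)]$. Conditioned on everything except the coins of $\cM$, accuracy gives $\E|a_t-v_t|\le2\alpha$. Since $\E|p_t|=1/2$,
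\[
\E[p_ta_t]\ge\tfrac13\E_\mu[z_tq_t(x)]-\alpha.
\]
Now condition on the tasks, the coins, and all $(p_s,b_s)$ with $s\ne t$. Then $a_t$ is a function of $(b_t^1,\dots,b_t^n)$ alone, so Lemma~\ref{lem:fp} applies. Summing over $t$,
\[
\sum_i\E Z^i=2\sum_t\E[p_ta_t]\ge2(2\alpha T-\alpha T)=2\alpha T.
\]
Fix an index $i$ with $\E Z^i\ge2\alpha T/n$.

\emph{Step 2: remove the key.} Let $W$ be the score of person $i$ when the record $(i,x^i)$ is replaced by $(i,0^d)$ and the queries are unchanged. Once the tasks, $p$ and $b$ are fixed, the score is a post-processing of the output of $\cM$. Integrating the privacy inequality for the events $\{\text{score}>s\}$ over $0\le s\le2T$ gives
\[
\frac{2\alpha T}n\le\E\max\{Z^i,0\}\le e\,\E\max\{W,0\}+2T\delta.
\]
Since $2T\delta\le\alpha T/n$, we get $\E|W|\ge\alpha T/(en)$. By the choice of $T$,
\begin{equation}\label{eq:big}
\E W^2\ge\frac{\alpha^2T^2}{e^2n^2}\ge2T.
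\end{equation}

From now on write $(\vec q,z)$ for $(\vec q^{\,i},z^i)$, and let $a_t$ refer to the run without $x^i$. Let $\omega$ consist of the other tasks, all of $p$ and $b$, and the coins of $\cM$. Then $\omega$ is independent of $(\vec q,z)$, and $W=W_\omega(\vec q,z)$ is computed by one run of $\cM$ that does not use $x^i$. Let $w\in\{\pm1\}^T$ be uniform and independent of everything else.

\emph{Step 3: the offline case.} Consider $W_\omega(\vec q,w)$. The mechanism sees the signs $b_t^i$ only through the products $b_t^iw_t$, which are uniform and independent of $(\omega,\vec q)$. So, conditioned on $p$ and on all the inputs and coins of $\cM$, the signs $b_1^i,\dots,b_T^i$ are still independent with means $p_1,\dots,p_T$. Therefore
\begin{equation}\label{eq:null}
\E W_\omega(\vec q,w)^2=\sum_t\E[a_t^2(1-p_t^2)]\le T.
\end{equation}
Define
\[
\Delta_t=\tfrac12\Bigl(W_\omega\bigl(\vec q,(z_{<t},+1,w_{>t})\bigr)^2-W_\omega\bigl(\vec q,(z_{<t},-1,w_{>t})\bigr)^2\Bigr).
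\]
Averaging over $w_t$ shows that
\[
\E[z_t\Delta_t]=\E W_\omega\bigl(\vec q,(z_{\le t},w_{>t})\bigr)^2-\E W_\omega\bigl(\vec q,(z_{<t},w_{\ge t})\bigr)^2.
\]
The sum over $t$ telescopes. By \eqref{eq:big} and \eqref{eq:null}, $\E\sum_tz_t\Delta_t\ge T$.

\emph{Step 3$'$: the interactive case.} Here the partial score $W_t=\sum_{s\le t}a_s(b_s^i-p_s)$ depends only on $\omega$, $q_{\le t}$ and $z_{\le t}$. Showing only its dependence on the labels, define instead
\[
\Delta_t=\tfrac12\bigl(W_t(z_{<t},+1)^2-W_t(z_{<t},-1)^2\bigr).
\]
Then $\E[z_t\Delta_t]=\E W_t(z_{\le t})^2-\E W_t(z_{<t},w_t)^2$. In the run with labels $(z_{<t},w_t)$, the sign $b_t^i$ is masked by $w_t$. Given $p_t$, it is thus independent of $(W_{t-1},a_t)$. The cross term in the square vanishes, so $\E W_t(z_{<t},w_t)^2\le\E W_{t-1}(z_{<t})^2+1$. Summing over $t$ and using \eqref{eq:big} again gives $\E\sum_tz_t\Delta_t\ge\E W^2-T\ge T$.

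\emph{Step 4: fix the advice.} In both cases $|\Delta_t|\le2T^2$. Since $(\omega,w)$ is independent of $(\vec q,z)$, we can fix it so that $\E_\mu\sum_tz_t\Delta_t\ge T$. Then $f_t=\Delta_t/(2T^2)$ has advantage at least $1/(2T)$. It depends only on $(\vec q,z_{<t})$, and only on $(q_{\le t},z_{<t})$ in the interactive case.

With $b$ fixed, the numbers $p_t$ enter only through the formula for the score. We may therefore round them, the answers and the outputs to $O(\log T)$ bits, keeping $f_t\in[-1,1]$ and changing it by at most $1/(4T^2)$. The advantage remains at least $1/(4T)$. The circuit consists of $2T$ copies of $\cM$ and $\poly(n,T,\ell)$ further gates, so its size is $S^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
We maintain a $[0,1]$-valued forecaster $g$, initially zero. For a task $(x,\vec q,y)$, define
\[
r_t=\frac{1+y_t}2-g_t\in[-1,1],\qquad h_t=\mathbf 1[g_t\ge1/2].
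\]
The potential $\Phi(g)=\E_\pi\sum_tr_t^2$ lies in $[0,T]$. If $\E_\pi\Reg(h)\le14\alpha$, we are done. Otherwise we show how to decrease $\Phi$.

We have $y_t=2r_t+(2g_t-1)$. Also $(2g_t-1)(q_t(x)-h_t)\le0$, because $q_t(x)\in[0,1]$. Hence $y_t(q_t(x)-h_t)\le2r_t(q_t(x)-h_t)$, and so
\[
\E_\pi\sum_tr_tq_t(x)+\E_\pi\sum_tr_t(-h_t)>7\alpha T.
\]
We claim that some $[-1,1]$-valued forecaster $f$ satisfies
\begin{equation}\label{eq:edge}
\E_\pi\sum_tr_tf_t\ge\theta:=\frac1{4T},
\end{equation}
and can be computed from $(\vec q,y)$ and the outputs of $g$ with $S^{O(1)}$ further gates.

If $\E_\pi\sum_tr_t(-h_t)\ge\alpha T$, take $f=-h$. Otherwise $\E_\pi\sum_tr_tq_t(x)>6\alpha T$. In that case, draw $u_1,\dots,u_T$ independently and uniformly from $[-1,1]$. Set $z_t=+1$ if $u_t\le r_t$, and $z_t=-1$ otherwise. Given the task, the $z_t$ are independent with means $r_t$. The law $\mu$ of $(x,\vec q,z)$ therefore satisfies the hypothesis of Lemma~\ref{lem:weak}. The forecaster $f'$ from that lemma has
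\[
\E\sum_tr_tf'_t(\vec q,z_{<t})=\E\sum_tz_tf'_t(\vec q,z_{<t})\ge\theta.
\]
Fix $u$ so that the left side remains at least $\theta$. Each $z_s$ is now determined by $y_s$ and $g_s$. Thus $f_t=f'_t(\vec q,z_{<t})$ depends only on $\vec q$ and $y_{<t}$, and it is causal if $g$ and $f'$ are. This proves the claim.

Let $\eta$ be a power of two in $[\theta/(2T),\theta/T]$, and replace $g_t$ by the point of $[0,1]$ nearest to $g_t+\eta f_t$. This projection cannot increase the distance to $(1+y_t)/2$. By \eqref{eq:edge}, the potential drops by at least
\[
2\eta\theta-\eta^2T\ge\eta\theta\ge\frac1{32T^3}.
\]
The process therefore ends within $32T^4$ rounds.

All values of $g$ are multiples of $\eta2^{-B}$. So the arithmetic is exact with $O(\log T)$ bits, and the thresholds $u_t$ can be moved to the same grid without changing any comparison. Each round reads the outputs of a single copy of the previous circuit and adds $S^{O(1)}$ gates. In particular, the other people's tasks in Lemma~\ref{lem:weak} are hardwired constants, so $g$ is never evaluated on them. The total size is $32T^4\cdot S^{O(1)}=S^{O(1)}$.
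\end{proof}

\section{Missing Proofs in Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Assume (i), and set $N=n$ and $k=2\lceil16n^2/\alpha^2\rceil$. The required number of records is $n^{1-2\gamma}\poly(d,\log n,1/\alpha)$, which is at most $n$ for a suitable $n=\poly(d,1/\alpha)$. Theorem~\ref{thm:main} gives (iii) after rescaling $\alpha$. Theorem~\ref{thm:upper}(a) shows that (iii) implies (ii), and (ii) clearly implies (i). The interactive case is identical, using part (b) of both theorems.

Assume (i$'$), and set $N=n$ and $k=2m$. A suitable $n=\poly(d,m,1/\alpha)$ is large enough, and Theorem~\ref{thm:synth} with $\xi=\alpha$ gives (iii$'$). Theorem~\ref{thm:upper}(c) then gives (ii$'$), which implies (i$'$).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:keyword}]
The dual concept of a record $x$ is the disjunction, over $v\in x$, of the variables $\mathbf 1[v\in A]$. So a learner for disjunctions gives the mechanism by Theorem~\ref{thm:upper}(a) with $N=1$.

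Conversely, map a stratified record $(i,x)$ to the set $\{i\}\times x$, and a stratified query $(A^1,\dots,A^n)$ to $\bigcup_i\{i\}\times A^i$. This preserves answers and neighboring datasets, and produces ordinary keyword queries on a vocabulary of size $nV$. As in the previous proof, some $n=\poly(s,\log V,1/\alpha)$ suffices for $2\lceil16n^2/\alpha^2\rceil$ queries. Apply Theorem~\ref{thm:main}.
\end{proof}

For Corollary~\ref{cor:np} we use the quasilinear PCP theorem in its witness-preserving form.

\begin{lemma}[\citealp{BSS08,Din07}]\label{lem:pcp}
There are a constant $\rho>0$ and polynomial-time algorithms that do the following. The first maps a circuit $\Gamma$ of size $s$ to a $3$-CNF formula $\varphi$ on $s\cdot\mathrm{polylog}(s)$ variables. The second maps each satisfying input of $\Gamma$ to a satisfying assignment of $\varphi$. The third maps each assignment that violates at most a $\rho$ fraction of the clauses of $\varphi$ to a satisfying input of $\Gamma$.
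\end{lemma}

This form follows by applying Dinur's quasilinear-size assignment tester to the circuit that accepts the encodings of satisfying inputs of $\Gamma$ under the code of \citet{Spi96}. The third algorithm is the decoder of that code.

\begin{proof}[Proof of Corollary~\ref{cor:np}]
If $\NPP$, there are exact solvers of polynomial size. Theorem~\ref{thm:upper}(c), with $N=1$ and $k\le8d^3$, then gives a generator on $\sqrt d\cdot\mathrm{polylog}(d)$ records.

For the converse, take $\alpha_0=\rho/2$. Let $\cI$ be the set of satisfiable formulas described by $L$ bits, with assignments padded to $L$ bits. Let $G_I$ be the set of satisfying assignments of $I$, and let $x_I$ be any one of them. Take the generator in dimension $d=L^c$, which uses $n\le d^{1-\gamma}$ records.

Given $I_1,\dots,I_n$, let $\Gamma(x)$ test whether $x$ satisfies at least one of them. It has size $n\cdot\poly(L)$. For a large enough constant $c$, the formula $\varphi$ of Lemma~\ref{lem:pcp} has at most $d$ variables, and we pad it to exactly $d$. The circuit $\cA$ encodes each $x_i$ as an assignment of $\varphi$, using $0^d$ if $\Gamma(x_i)=0$. It runs the generator on these $n$ records and decodes every synthetic record. Each input record depends on only one $x_i$, so $\cA$ is $(1,\delta)$-DP with $\delta\le1/(4n)$.

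Suppose that every $x_i$ satisfies $I_i$. Violating a given clause of $\varphi$ is a $3$-way marginal whose true answer is $0$. So a random synthetic record violates at most an $\alpha\le\rho/2$ fraction of the clauses in expectation. With probability at least $1/2$, it violates at most a $\rho$ fraction, and then it decodes to a solution of some $I_i$. Lemma~\ref{lem:cover} with $\theta=1/2$ gives a circuit of size $\poly(L)$ that lists a satisfying assignment for every satisfiable formula. Checking the list decides satisfiability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
Map a stratified record $(i,x)$ to $n$ blocks of $2d$ bits. Block $i$ contains $x$ and its complement, and all other blocks are all ones. Write each conjunction $q^j$ as a monotone conjunction on block $j$; the zero query is $x_1\wedge\neg x_1$. The conjunction of all these takes the value $q^i(x)$ on the image of $(i,x)$. So stratified conjunctions are ordinary conjunctions in dimension $2dn$.

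For $k=2\lceil16n^2/\alpha^2\rceil$, the mechanism needs $n^{a+2b}\poly(d,1/\alpha)$ records. This is at most $n$ for some $n=\poly(d,1/\alpha)$, so Theorem~\ref{thm:main} gives a polynomial-size learner for the dual class.

Finally, identify $u\in\{0,1\}^d$ with the query $q_u(x)=\bigwedge_{j:u_j=0}x_j$. Then $q_u(x)=\bigwedge_{j:x_j=0}u_j$, so the dual class contains every monotone conjunction of $u$. General conjunctions reduce to monotone ones by adding a variable for each negated literal.
\end{proof}

\end{document}
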